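\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Ex}{\mathcal E}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}

\title{\textbf{Exact learning rates of Gaussian kernel based quantile
regression estimators in additive models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Christmann and Zhou asked whether, in an additive model, a support vector machine
with an additive kernel learns substantially faster than one with a Gaussian RBF
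kernel. We answer this question for quantile regression by determining the exact
exponents of both learning rates. If the target is a sum of $d$ univariate
functions of exact smoothness $\alpha$, then the smallest excess risk of the RBF
machine, over all widths and all regularization parameters, is
$n^{-2\alpha/(2\alpha+d)+o(1)}$. Thus this machine gains nothing from additivity.
For sums of $m$ Gaussian kernels with freely chosen metrics and weights, under
mild restrictions on the parameter range, the best rate is
$n^{-2\alpha/(2\alpha+\lceil d/m\rceil)+o(1)}$, and a block additive kernel
attains it. The lower bounds hold for each individual distribution, even if all
parameters are chosen with knowledge of both the sample and the target.
\end{abstract}

\section{Introduction}\label{sec:intro}

An additive model \cite{Stone,HT} describes a function of $d$ variables as a sum
of functions of few variables. Its statistical appeal is that the exponent of the
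optimal learning rate does not depend on $d$. Regularized kernel based methods,
also called support vector machines (SVMs), can make use of such a model through
an additive kernel \cite{CH}. With the pinball loss they estimate conditional
quantiles and tolerate heavy-tailed noise.

Christmann and Zhou \cite{CZ} asked whether the additive kernel really pays off.
If the model holds, is the learning rate in high dimensions substantially better
than with a general purpose kernel such as the Gaussian RBF kernel? They proved an
upper bound with a dimension-free exponent for additive kernels, and compared it
with the dimension-dependent upper bound of Eberts and Steinwart \cite{ES} for the
RBF kernel. Two upper bounds do not decide the question. The rate of \cite{ES} is
essentially minimax optimal on a Besov ball, but additive functions form a thin
subset of that ball, and kernel methods can profit from structure of which they
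are not told. Gaussian SVMs adapt to a low intrinsic dimension of the inputs
\cite{HammS}, and tensor product splines attain one-dimensional rates up to
logarithms \cite{Lin}. What is missing is a lower bound for the Gaussian SVM
itself, valid for every way of tuning it.

In this paper we prove such a bound, and it matches the upper bound. We then
determine how much additivity has to be built into the kernel. Learning a full
metric for the Gaussian does not remove the dependence on the dimension. For
equally smooth components, a sum of $m$ Gaussians with learned metrics replaces
$d$ by exactly $\lceil d/m\rceil$. The one-dimensional rate therefore requires $d$
Gaussians, and we show that these must be close to functions of one coordinate
each.

Let us fix the framework. The input space is $\X=[0,1]^d$, with points
$x=(x^{(1)},\ldots,x^{(d)})$. The sample $(x_i,y_i)_{i=1}^n$ is drawn
independently from a distribution $P$ on $\X\times\R$. For $\tau\in(0,1)$ the
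pinball loss is $L(y,t)=(y-t)(\tau-\mathbf 1_{\{y<t\}})$. As in \cite{CZ}, we
shift the loss to avoid moment conditions and use the risk
$\mathcal R(f)=\E\,[L(y,f(x))-L(y,0)]$. It is minimized by the conditional
$\tau$-quantile function $f^*$, and $\Ex(f)=\mathcal R(f)-\mathcal R(f^*)$ is the
excess risk. For a kernel $k$ with reproducing kernel Hilbert space (RKHS) $H_k$
and for $\lambda>0$, the SVM is
\begin{equation}\label{svm}
f_{k,\lambda}=\arg\min_{f\in H_k}\Bigl\{\frac1n\sum_{i=1}^nL(y_i,f(x_i))
+\lambda\|f\|_{H_k}^2\Bigr\}.
\end{equation}
Throughout, $A$ and $A_l$ denote symmetric positive semidefinite $d\times d$
matrices. We put $G_A(v)=\exp(-v^\top Av)$, identify $G_A$ with the kernel
$G_A(x-x')$, and write $H_A$ for its RKHS. Our kernels have the form
\begin{equation}\label{sum}
k=w_1G_{A_1}+\ldots+w_mG_{A_m},\qquad w_1,\ldots,w_m\in[0,1].
\end{equation}
This includes the RBF kernel $k_\sigma=G_{\sigma^{-2}I}$, anisotropic Gaussian
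kernels, and the additive Gaussian kernel
$\sum_{j}\exp(-|x^{(j)}-x'^{(j)}|^2/\sigma_j^2)$.

We give two examples. The first concerns a function which was shown in
\cite[Example 1]{CZ} to belong to the RKHS of the additive Gaussian kernel but not
to that of the RBF kernel. Whether it lies in the range of some positive power of
the integral operator of the RBF kernel was left open in \cite[Section 3]{CZ}. It
turns out that it misses the RKHS only narrowly, so that a separation of learning
rates needs a different source.

\begin{example}\label{ex:source}
Let $d=2$, $\sigma>0$ and $f(x)=\exp(-|x^{(1)}|^2/\sigma^2)$. For every marginal
distribution $P_\X$ and every $0<r<\frac12$, the function $f$ lies in the range of
$L_{k_\sigma}^r$, where $L_{k_\sigma}$ is the integral operator of $k_\sigma$ on
$L_2(P_\X)$.
\end{example}

The second example is a special case of our main results.

\begin{example}\label{ex:abs}
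Let $x$ be uniform on $\X$, let $\tau=\frac12$, and let $y$ be
$\sum_{j=1}^d|x^{(j)}-\frac12|$ plus independent standard Cauchy noise. The
additive Gaussian kernel achieves the excess risk $n^{-3/4+o(1)}$, whereas
$\inf_{\sigma,\lambda>0}\Ex(f_{k_\sigma,\lambda})=n^{-3/(3+d)+o(1)}$ in
probability.
\end{example}

The paper is organized as follows. Section \ref{sec:main} states the main results.
Section \ref{sec:comp} compares the rates with each other and with earlier work.
All proofs are collected in Section \ref{sec:proofs}.

\section{Main results on learning rates}\label{sec:main}

The distribution $P$ and the numbers $d$ and $m$ are fixed while $n\to\infty$. A
statement holds \emph{with high probability} if it holds on events whose
probabilities tend to one. We write $\|\cdot\|_p$ for the $L_p$-norm with respect
to the Lebesgue measure on $\X$, and $\|\cdot\|_\infty$ for the supremum norm on
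$\X$.

\subsection{Noise and smoothness in the additive model}

Our first condition concerns densities. It allows dependent coordinates, and noise
that is heteroscedastic, asymmetric and heavy-tailed.

\begin{assumption}\label{as1}
There is $c_0>0$ such that $P_\X$ has a Lebesgue density with values in
$[c_0,1/c_0]$ and such that, given $x$, the noise $y-f^*(x)$ has a density which
is at most $1/c_0$ on $\R$ and at least $c_0$ on $[-c_0,c_0]$.
\end{assumption}

If $F(\cdot|x)$ is the conditional distribution function of the noise, the
conditional excess risk of $f^*+u$ equals $\int_0^{u(x)}(F(t|x)-\tau)\,dt$. Hence,
with constants $c,C>0$,
\begin{equation}\label{calib}
c\int_\X\min\{|u|,u^2\}\,dx\le\Ex(f^*+u)\le C\int_\X\min\{|u|,u^2\}\,dx .
\end{equation}
Many results in the literature concern the clipped function
$\Pi_\Gamma f=\max\{-\Gamma,\min\{f,\Gamma\}\}$. To cover it as well, we use the
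subadditive functional
\[
\varrho(u)=\bigl\|\min\{1,|u|\}\bigr\|_2 .
\]
For fixed $\Gamma>\|f^*\|_\infty$ we have
\begin{equation}\label{clip}
c\,\varrho(f-f^*)^2\le\Ex(\Pi_\Gamma f)\le\Ex(f).
\end{equation}

A lower bound for an individual target must exclude that the target is smoother
than announced. Let $\Delta_vg=g(\cdot+v)-g$, and let $W^{\alpha}[0,1]$ be the
$L_2$-Sobolev space of order $\alpha$.

\begin{definition}\label{def:smooth}
A bounded function $g:[0,1]\to\R$ has \textbf{exact smoothness}
$\alpha\in(0,\infty]$ if $g\in W^{\alpha'}[0,1]$ for all $0<\alpha'<\alpha$, and
if there is a compact interval $J\subset(0,1)$ such that, for all $r\in\N$ and
$\alpha'>\alpha$,
\[
\sup_{0<h\le t}\|\Delta_h^rg\|_{L_2(J)}\ge t^{\alpha'}
\qquad\text{for all sufficiently small }t>0 .
\]
\end{definition}

The second requirement is void if $\alpha=\infty$. By scaling, the indicator of
$[\frac12,1]$ has exact smoothness $\frac12$, and $|x-\frac12|^p$ has exact
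smoothness $p+\frac12$ if $p>0$ is not an even integer.

\begin{assumption}\label{as2}
We have $f^*(x)=f_1^*(x^{(1)})+\ldots+f_d^*(x^{(d)})$, where $f_j^*$ has exact
smoothness $\alpha_j\in(0,\infty]$ and $\alpha:=\min_j\alpha_j$ is finite.
\end{assumption}

\subsection{The structure of accurate kernels}

\begin{definition}
The \textbf{resolution} of $G_A$ and its \textbf{width along the $j$-th
coordinate} are
\[
M(A)=\det(I+A)^{1/2}\in[1,\infty),\qquad
t_j(A)=\bigl((I+A)^{-1}\bigr)_{jj}^{1/2}\in(0,1].
\]
We denote by $\K_{m,n}$ the set of kernels \eqref{sum} with
$M(A_l)\le n(\log n)^d$ for all $l$.
\end{definition}

A bump $G_A(\cdot-x)$ occupies a fraction of about $1/M(A)$ of the cube. So
$\K_{m,n}$ only excludes bumps which are so narrow that they typically contain no
sample point. Hadamard's inequality for $(I+A)^{-1}$ gives
\begin{equation}\label{hadamard}
M(A)\ge\prod_{j=1}^d\frac1{t_j(A)} .
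\end{equation}

The following theorem is the core of the paper. If an SVM is accurate, then each
component of the target must be resolved by a Gaussian which is narrow along that
coordinate and yet has a small resolution. By \eqref{hadamard}, a single Gaussian
cannot do this for many coordinates.

\begin{theorem}\label{thm:structure}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $m\in\N$, $b\ge1$,
$0<\beta\le\frac12$ and $\delta>0$. With high probability, the following is true
for all $k\in\K_{m,n}$ and all $\lambda\ge n^{-b}$ simultaneously. If
$\varrho(f_{k,\lambda}-f^*)\le n^{-\beta}$, then for every $j$ with
$\alpha_j<\infty$ there is an index $l$ such that
\begin{equation}\label{structure}
M(A_l)\le n^{1-2\beta+\delta}\qquad\text{and}\qquad
t_j(A_l)\le n^{-\beta/\alpha_j+\delta}.
\end{equation}
\end{theorem}

The estimator \eqref{svm} has no closed form and the loss is not differentiable.
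Moreover, the fluctuations of different summands of the kernel might cancel,
especially if the kernel is chosen after seeing the data. We deal with this by
comparing the dual variables of the SVM with the signs of the noise. For an
accurate SVM the two agree at most sample points. The summands of high resolution
then produce a random field with too many degrees of freedom to be cancelled by
the remaining summands, so their weights must be small. Finally, monotonicity of
the subdifferential shows that summands with such small weights contribute almost
nothing to the fit.

\subsection{Learning rates for the Gaussian RBF kernel}

We first treat the classical kernel, for which no restriction on the parameters is
needed.

\begin{theorem}\label{thm:rbf}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $\E|y|^{p_0}<\infty$ for
some $p_0>0$. For every $\delta>0$, with high probability,
\begin{equation}\label{rbf}
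n^{-\frac{2\alpha}{2\alpha+d}-\delta}\le
\inf_{\sigma>0,\ \lambda>0}\Ex(f_{k_\sigma,\lambda})
\le n^{-\frac{2\alpha}{2\alpha+d}+\delta}.
\end{equation}
The upper bound holds for $\sigma=n^{-1/(2\alpha+d)}$ and $\lambda=1/n$. If the
infimum is restricted to $\lambda\ge n^{-b}$ for some fixed $b\ge1$, then the
moment condition can be dropped, and \eqref{rbf} also holds for the clipped
estimator.
\end{theorem}

The infimum is taken after the sample has been drawn. The lower bound therefore
applies to cross-validation and to every other rule for choosing $\sigma$ and
$\lambda$.

\subsection{General learning rates}

For sums of Gaussians, the rate is determined by the most even way of distributing
the loads $1/\alpha_j$ among the summands. With $1/\infty=0$, let
\begin{equation}\label{Tm}
T_m=\min_{B_1,\ldots,B_m}\ \max_{1\le l\le m}\ \sum_{j\in B_l}\frac1{\alpha_j},
\end{equation}
where the minimum is over the partitions of $\{1,\ldots,d\}$ into $m$ possibly
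empty blocks.

\begin{theorem}\label{thm:general}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $m\in\N$ and $b\ge1$. For
every $\delta>0$, with high probability,
\begin{equation}\label{general}
n^{-\frac2{2+T_m}-\delta}\le
\inf_{k\in\K_{m,n},\ \lambda\ge n^{-b}}\Ex(f_{k,\lambda})
\le n^{-\frac2{2+T_m}+\delta}.
\end{equation}
The same holds for the clipped estimator. The upper bound holds for $\lambda=1/n$
and a deterministic kernel whose $l$-th summand depends only on the coordinates in
the block $B_l$ of an optimal partition. For $m=1$, the lower bound holds without
any restriction on the matrix $A_1$.
\end{theorem}

If all $\alpha_j$ equal $\alpha$, then $T_m=\lceil d/m\rceil/\alpha$, and the
exponent in \eqref{general} is $2\alpha/(2\alpha+\lceil d/m\rceil)$.

\begin{remark}
In this case, kernels that are approximately additive are also necessary for the
one-dimensional rate. Let $m$ be arbitrary, and let $k\in\K_{m,n}$ and
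$\lambda\ge n^{-b}$ satisfy
$\Ex(f_{k,\lambda})\le n^{-2\alpha/(2\alpha+1)+\delta}$ for a small $\delta>0$.
Theorem \ref{thm:structure} with $\beta=\alpha/(2\alpha+1)-\delta$ gives, for each
$j$, a summand with $t_j(A_l)\le n^{-1/(2\alpha+1)+O(\delta)}$ and
$M(A_l)t_j(A_l)\le n^{O(\delta)}$. By Cramer's rule, $M(A_l)^2t_j(A_l)^2$ is the
determinant of $I+A_l$ with the $j$-th row and column deleted. Since also
$1+(A_l)_{jj}\ge t_j(A_l)^{-2}$, we get
\[
(A_l)_{jj}\ge n^{\frac2{2\alpha+1}-O(\delta)},\qquad
(A_l)_{ii}\le n^{O(\delta)}\quad\text{for }i\ne j .
\]
So for every coordinate, $k$ contains a Gaussian that varies rapidly in this
coordinate only.
\end{remark}

\section{Comparison of learning rates}\label{sec:comp}

The exponent in Theorem \ref{thm:rbf} is the one that \cite[Cor.~4.12]{ES}
guarantees for clipped SVMs and general targets of smoothness $\alpha$, in a
setting with bounded outputs. Thus additivity does not improve the exponent of the
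RBF kernel at all. For $m=1$, the exponent $2/(2+\sum_j1/\alpha_j)$ in Theorem
\ref{thm:general} is the one obtained by Hang and Steinwart \cite{HangS} for least
squares, diagonal matrices $A$, and general targets in an anisotropic Besov space.
Learning the metric therefore exploits differences in smoothness, but not
additivity. For $m\ge d$ the exponent is $2\alpha/(2\alpha+1)$, the optimal
exponent in additive models \cite{Stone}. Table \ref{table} illustrates the
transition.

\begin{table}[ht]
\centering
\begin{tabular}{rccccc}
\hline\hline
$d$ & RBF kernel & $m=1$ & $m=2$ & $m=5$ & $m=d$\\
\hline
2 & 0.600 & 0.600 & 0.750 & 0.750 & 0.750\\
10 & 0.231 & 0.231 & 0.375 & 0.600 & 0.750\\
100 & 0.029 & 0.029 & 0.057 & 0.130 & 0.750\\
\hline\hline
\end{tabular}
\caption{\label{table}Exact exponents of the learning rates in Example
\ref{ex:abs}, where $\alpha_j=3/2$ for all $j$.}
\end{table}

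Upper bounds of additive type are known for several related methods, for instance
for sparse kernel quantile regression \cite{LLLH} and for additive Gaussian
process priors \cite{YT}. Our upper bounds are proved by standard techniques. The
contribution of this paper lies in the lower bounds.

\begin{remark}
The closest earlier lower bound that we know of is due to Bhattacharya, Pati and
Dunson \cite[Thm.~3.7]{BPD}, see also \cite{Castillo}. They show that a Gaussian
process posterior with a single bandwidth, drawn from a specified class of priors,
contracts at a suboptimal rate for certain anisotropic targets under Gaussian
noise. Giordano, Ray and Schmidt-Hieber \cite{GRS} prove a worst case lower bound
for all Gaussian process priors over additive functions composed with an unknown
link function. For ordinary additive functions no bound of this kind can hold for
all kernels, since additive kernels are optimal. Rotation invariant kernels are
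known to learn only polynomials of low degree when $d$ grows like a power of $n$
\cite{GMMM,DWY}. In fixed dimension, there are lower bounds for kernel ridge
regression with a fixed kernel \cite{LZL}, and for Laplace kernel interpolation
with an arbitrary width \cite{RZ}. These results concern least squares or a
Gaussian likelihood. We are not aware of an earlier lower bound for tuned Gaussian
SVMs with the pinball loss, nor of an earlier determination of the rate as a
function of $m$ for any loss.
\end{remark}

\begin{remark}
A Gaussian kernel of fixed width can be minimax optimal for least squares if
$\lambda$ is exponentially small \cite{LR}. This is why Theorem \ref{thm:rbf} is
proved for all $\lambda>0$. In Theorem \ref{thm:general} we have not removed the
condition $\lambda\ge n^{-b}$, nor, for $m\ge2$, the bound on the resolution. A
much narrower summand acts essentially on the diagonal of the kernel matrix, as
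for the spiky-smooth kernels of \cite{HHLS}, and in effect changes the loss
function. Finally, our results identify exponents. They do not determine
logarithmic factors or the dependence of the constants on $d$.
\end{remark}

In summary, the advantage of additive kernels suggested in \cite{CZ} is real, and
it is as large as the known upper bounds for the RBF kernel permit.

\section{Proofs}\label{sec:proofs}

We treat the approximation error, Example \ref{ex:source}, the sample error and
the main theorems in separate subsections. Assumptions \ref{as1} and \ref{as2} are
in force, except in Section \ref{sec:example}, and $n$ is sufficiently large. The
letters $c,C$ denote positive constants. They may depend on $P,\tau,d,m,b$ and on
fixed exponents such as $\beta,\gamma,\delta$, but not on $n$, the sample, the
kernel or $\lambda$. We write $X\lesssim Y$ for $X\le C(\log n)^CY$.

\subsection{Estimating the approximation error}

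The ellipsoid $E_A(\theta)=\{v\in\R^d:v^\top(I+A)v\le\theta^2\}$ has volume
$c_d\theta^d/M(A)$ and lies in the Euclidean ball of radius $\theta$. Using
$G_A(v)\le e^dG_{I+A}(v)$ for $|v|^2\le d$, and integrating over $z+E_A(\frac14)$
for the second bound, we obtain
\begin{equation}\label{integrals}
\|G_A(\cdot-z)\|_1\le\frac C{M(A)}\quad(z\in\X),\qquad
\|G_A(\cdot-z)\|_2^2\ge\frac c{M(A)}\quad\bigl(z\in[\tfrac14,\tfrac34]^d\bigr).
\end{equation}

We call a smooth function $g$ \emph{$A$-regular} on a cube $U$ if its directional
derivatives satisfy
\begin{equation}\label{regular}
|\partial_v^rg(x)|\le C_r\,n^b\,\bigl(v^\top(I+A)v\bigr)^{r/2}
\qquad(x\in U,\ v\in\R^d,\ r\ge0).
\end{equation}
Here the $C_r$ are fixed, sufficiently large constants depending only on $r$ and
$d$. The reproducing property gives
$|\partial_v^rg(x)|^2\le\frac{(2r)!}{r!}(v^\top Av)^r\|g\|_{H_A}^2$. So every $g$
with $\|g\|_{H_A}\le n^b$ is $A$-regular on $\X$. Given $\delta>0$, fix an integer
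$r>(b+2)/\delta$. Then every $A$-regular $g$ has the following two properties.
\begin{enumerate}
\item[(R1)] $|\Delta_v^rg(x)|\le n^{-2}$ if $v\in E_A(n^{-\delta})$ and
$x,x+rv\in U$.
\item[(R2)] For $z\in U$, on the set $U\cap(z+E_A(n^{-\delta}))$, the function $g$
differs by at most $n^{-2}$ from its Taylor polynomial of degree $r-1$ at $z$.
\end{enumerate}
Let $\G(N)$ be the set of sums of at most $m$ functions, each of which is
$A$-regular on $\X$ for some $A$ with $M(A)\le N$.

\begin{lemma}\label{lem:cover}
Let $\gamma>0$. For $1\le N\le n$, the set $\G(N)$ can be covered by
$\exp(Nn^\gamma)$ balls of radius $1/n$ in the supremum norm.
\end{lemma}

\begin{proof}
Consider one summand. Rounding the entries of $A$ and adding $dI$ preserves
regularity and increases $M(A)$ by at most a constant factor. Since
$\|A\|\le M(A)^2$, only $n^C$ matrices remain. For each of them, a maximal packing
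shows that $\X$ is covered by $CNn^{\gamma/2}$ translates of
$E_A(n^{-\gamma/(2d)})$ with centres in $\X$. Apply (R2) on each translate. In
coordinates in which the translate is the unit ball, the Taylor coefficients are
bounded by $Cn^b$. Rounding them to multiples of $n^{-2}$ leaves $n^C$
possibilities per translate. The logarithm of the total number of approximants of
the sum is at most $CNn^{\gamma/2}\log n$, and the error is at most $Cn^{-2}$.
\end{proof}

The next two lemmas bound the approximation error from above and from below.

\begin{lemma}\label{lem:approx}
Let $B\subset\{1,\ldots,d\}$, and let $0<\alpha_j'<\alpha_j$ and $0<\sigma_j\le1$
for $j\in B$. Let $A$ be diagonal, with entries $\sigma_j^{-2}$ for $j\in B$ and
$0$ otherwise. Then there is $g\in H_A$ with
\[
\|g\|_{H_A}^2\le CM(A),\qquad
\Bigl\|g-\sum_{j\in B}f_j^*\Bigr\|_2\le C\sum_{j\in B}\sigma_j^{\alpha_j'} .
\]
\end{lemma}

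\begin{proof}
Extend $f_j^*$ to an element of $W^{\alpha_j'}(\R)$, multiply it by smooth
compactly supported cutoffs in the other variables of $B$, and sum over $j\in B$.
We obtain an extension $F$ of $\sum_{j\in B}f_j^*$ to $\R^B$ with
$\int(1+|\omega_j|^{2\alpha_j'})|\widehat F(\omega)|^2d\omega<\infty$ for every
$j\in B$. Let $\widehat g$ be the restriction of $\widehat F$ to the box
$\prod_j[-1/\sigma_j,1/\sigma_j]$. Plancherel's theorem gives the error bound. On
this box the Fourier transform of $G_A$ on $\R^B$ is at least
$c\prod_j\sigma_j\ge c/M(A)$. The norm bound follows from
$\|g\|_{H_A}^2\le C\int|\widehat g|^2/\widehat{G_A}$, see
\cite[Thm.~10.12]{Wendland}.
\end{proof}

Fix $\theta_0>0$ such that the intervals $J$ of Definition \ref{def:smooth} for
$f_1^*,\ldots,f_d^*$ lie in $J_0=[2\theta_0,1-2\theta_0]$. The next proof removes
each summand by differences in a suitable direction, a device that is classical
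for sums of ridge functions \cite{DS}.

\begin{lemma}\label{lem:bias}
Let $\alpha_j<\infty$, $0<\beta\le1$ and $\delta>0$. Let $g$ be a sum of at most
$m$ functions $g_l$, where $g_l$ is $A_l$-regular on $[\theta_0,1-\theta_0]^d$. If
$\varrho(g-f^*)\le2n^{-\beta}$, then $t_j(A_l)\le n^{-\beta/\alpha_j+\delta}$ for
some $l$.
\end{lemma}

\begin{proof}
We may assume $\delta<\beta/\alpha_j$. Suppose that the conclusion fails. By
adding zero functions with $A_l=0$, we may assume that there are exactly $m$
summands. Put $t=n^{-\beta/\alpha_j+\delta/2}$, let $0<h\le t$, and let
$\mathbf e_j$ be the $j$-th unit vector. The vector
\[
v_l=h\,t_j(A_l)^{-2}(I+A_l)^{-1}\mathbf e_j
\]
has $j$-th coordinate $h$, and
$v_l^\top(I+A_l)v_l=h^2/t_j(A_l)^2\le n^{-\delta}$. Choose $r$ as in (R1) for the
exponent $\delta/2$, and put
$\mathcal D=\Delta_{h\mathbf e_j}\Delta_{v_1}^r\cdots\Delta_{v_m}^r$. The factors
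commute, so $|\mathcal Dg|\le Cn^{-2}$ on $J_0^d$. The factor
$\Delta_{h\mathbf e_j}$ annihilates all components of $f^*$ except the $j$-th, so
$\mathcal Df^*(x)=\Delta_h^{rm+1}f_j^*(x^{(j)})$. This function is bounded. Hence,
on $J_0^d$,
\[
|\Delta_h^{rm+1}f_j^*(x^{(j)})|\le C\min\{1,|\mathcal D(f^*-g)(x)|\}+Cn^{-2}.
\]
Now $\mathcal D(f^*-g)$ is a signed sum of $2^{rm+1}$ translates of $f^*-g$.
Taking $L_2$-norms over $J_0^d$ gives
$\sup_{0<h\le t}\|\Delta_h^{rm+1}f_j^*\|_{L_2(J_0)}\le Cn^{-\beta}$. But
$n^{-\beta}=t^{\alpha'}$ for a fixed $\alpha'>\alpha_j$, and $t\to0$. This
contradicts Definition \ref{def:smooth}.
\end{proof}

A single very narrow Gaussian does not approximate the target at all.

\begin{lemma}\label{lem:narrow}
Fix $b'>0$. If $M(A)>n(\log n)^d$ and $f=\sum_{i=1}^n\mu_iG_A(\cdot-x_i)$ with
$|\mu_i|\le n^{b'}$, then $\varrho(f-f^*)\ge\varrho(f^*)/2>0$.
\end{lemma}

\begin{proof}
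On $\X$, we have $|f|\le1/n$ outside the ellipsoids $x_i+E_A(C\sqrt{\log n})$.
Their total volume is at most $Cn(\log n)^{d/2}/M(A)$, which tends to zero.
Moreover, $\varrho(f^*)>0$ because $\alpha<\infty$.
\end{proof}

The last lemma of this subsection is only needed for very small $\lambda$. It
associates a frequency $D$ with each ball in the RKHS of the RBF kernel. The ball
nearly contains all oscillations of frequency up to $cD$, and its elements are
close to polynomials of degree $CD$.

\begin{lemma}\label{lem:degree}
Let $a>0$, $H=H_{aI}$ and $R\ge e^3$. Define $D>0$ by $(1+D/a)^{3D}=R$. Then
$a\le D^2$, and the following holds with $C$ depending only on $d$.
\begin{enumerate}
\item[(a)] For $z\in\X$, $\theta\in\R$ and $|\omega|\le D/(e^2\sqrt d)$, the
function $G_{aI}(x-z)\cos(\omega^\top(x-z)+\theta)$ differs on $\X$ by at most
$e^{-D}$ from some $h\in H$ with $\|h\|_H\le R^{1/2}$.
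\item[(b)] Every $f\in H$ with $\|f\|_H\le R$ differs on $\X$ by at most
$C(1+D)^d/R$ from a polynomial of degree at most $CD$ in each variable.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\chi=D/a$. The inequality $a\le D^2$ follows from $3\le\log R\le3D\chi$. We
use that the tensor products of the functions $((2a)^q/q!)^{1/2}t^qe^{-at^2}$,
$q\ge0$, form an orthonormal basis of $H$ \cite[Sect.~4.4]{SC}. This remains true
after any translation and rotation of the coordinates.

(a) The functions $G_{aI}(x-z)(\omega^\top(x-z))^q/q!$ are thus orthogonal, with
squared norms $(|\omega|^2/(2a))^q/q!$. Replace the cosine by its Taylor
polynomial of degree $\lfloor D\rfloor$ at $\theta$. With $q=\lfloor D\rfloor+1$,
the error is at most $(e\sqrt d\,|\omega|/q)^q\le e^{-D}$. The squared norm of the
result is at most $\sum_{q\le D}(D\chi)^q/q!$. This is at most
$e^{D\chi}\le(1+\chi)^{2D}$ if $\chi\le1$, and at most
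$(e\chi)^D\le(1+\chi)^{3D}$ if $\chi\ge1$.

(b) Expanding in the basis shows that $f$ is entire, with
$|f(x+\mathrm iv)|\le Re^{2a|v|^2}$. Put $w=\min\{\chi,\sqrt\chi\}$. Then
\[
aw^2=D\min\{\chi,1\}\le2D\log(1+\chi),\qquad 1+w\ge(1+\chi)^{1/2},\qquad
1/w\le1+D .
\]
On the product of the Bernstein ellipses of $[0,1]$ with parameter $1+w$, all
imaginary parts are at most $w$ in modulus, so $|f|\le S:=R(1+\chi)^{4dD}$ there.
By Cauchy's estimate, the Chebyshev coefficient of $f$ with multi-index
$(q_1,\ldots,q_d)$ is at most $2^dS(1+w)^{-q_1-\ldots-q_d}$ in modulus. Discarding
the terms in which some $q_j$ exceeds $(8d+12)D$ causes an error of at most
\[
C(1+1/w)^dS(1+\chi)^{-(4d+6)D}\le C(1+D)^d/R .\qedhere
\]
\end{proof}

\subsection{Proof of the assertion in Example \ref{ex:source}}\label{sec:example}

As in \cite{CZ}, write $f=\sum_{q\ge0}g_q$ with
$g_q(x)=e^{-|x|^2/\sigma^2}(x^{(2)})^{2q}/(q!\,\sigma^{2q})$. Then
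$\|g_q\|_{H_{k_\sigma}}^2=\binom{2q}q4^{-q}\le1$ and
$\|g_q\|_\infty\le\sigma^{-2q}/q!$. Hence $g_q=L_{k_\sigma}^{1/2}h_q$ for some
$h_q$ in the unit ball of $L_2(P_\X)$. H\"older's inequality in the spectral
representation gives
\[
\|L_{k_\sigma}^{1/2-r}h_q\|_{L_2(P_\X)}\le\|g_q\|_{L_2(P_\X)}^{1-2r}
\le(\sigma^{-2q}/q!)^{1-2r}.
\]
These numbers are summable. So $h=\sum_qL_{k_\sigma}^{1/2-r}h_q$ converges in
$L_2(P_\X)$, and $f=L_{k_\sigma}^rh$. \qed

\subsection{Sample error estimates}

Denote the noise variables and their centred signs by
\[
\nu_i=y_i-f^*(x_i),\qquad \xi_i=\tau-\mathbf 1_{\{\nu_i<0\}} .
\]
The $\xi_i$ are independent of each other and of $x_1,\ldots,x_n$, with mean $0$
and variance $\tau(1-\tau)$. Besides the inequalities of Hoeffding and Bernstein,
we use two standard results.
\begin{enumerate}
\item[(VC)] Consider the sets $\{h\ge0\}$, where $h$ ranges over a vector space of
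functions of dimension $V$. They cut out at most $(n+1)^V$ subsets of the sample.
With probability at least $1-n^{-3}$, each such set $S$ contains at most
$C(nP(S)+V\log n)$ sample points \cite[Sects.~3 and 5.1]{BBL}.
\item[(T)] Let $\xi$ have independent coordinates with values in an interval of
length one, and let $\Phi$ be convex and $\ell$-Lipschitz. Then $\Phi(\xi)$
deviates from its median by $t$ or more with probability at most
$4\exp(-t^2/(4\ell^2))$. This is Talagrand's inequality \cite[Cor.~4.10]{Ledoux}.
\end{enumerate}

\begin{lemma}\label{lem:counts}
With high probability, every ellipsoid $E$ contains
$\lesssim1+n\operatorname{vol}(E)$ of the points $x_i$, and for all $A$ and all
$x\in\X$,
\begin{equation}\label{counts}
\sum_{i=1}^nG_A(x-x_i)\lesssim1+\frac n{M(A)},\qquad
\Bigl|\sum_{i=1}^n\xi_iG_A(x-x_i)\Bigr|\lesssim\Bigl(1+\frac n{M(A)}\Bigr)^{1/2}.
\end{equation}
\end{lemma}

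\begin{proof}
The first claim is (VC) for quadratic polynomials. The set
$S_t=\{z\in\X:(x-z)^\top A(x-z)\le t\}$ lies in $x+E_A(\sqrt{t+d})$. So the number
$n_t$ of sample points in $S_t$ satisfies $n_t\lesssim1+n(1+t)^{d/2}/M(A)$. Given
the inputs, these sets cut out at most $n^C$ subsets. By Hoeffding's inequality
and a union bound, $|\sum_{x_i\in S_t}\xi_i|\le C\sqrt{n_t\log n}$ for all of
them, with high probability. Now use
$G_A(x-x_i)=\int_0^\infty e^{-t}\mathbf 1_{\{x_i\in S_t\}}\,dt$.
\end{proof}

For $K=\sum_{l=1}^{m'}c_lG_{A_l}$ with $m'\le m$ and $0\le c_l\le n^b$, define the
noise field and its level by
\[
Z_K=\sum_{i=1}^n\xi_iK(\cdot-x_i),\qquad
s(K)=\sum_lc_l\Bigl(\frac n{M(A_l)}\Bigr)^{1/2}.
\]
The next lemma shows that functions of lower resolution cannot cancel this field.

\begin{lemma}\label{lem:noise}
Let $\gamma>0$. With high probability, both of the following statements hold.
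\begin{enumerate}
\item[(a)] For all $A$ with $n^\gamma\le M(A)\le n^2$, we have
$\|Z_{G_A}\|_2^2\ge cn/M(A)$.
\item[(b)] For all $N\in[1,n]$, all $g\in\G(N)$, and all $K$ with
$s(K)\ge n^{-1/2}$ and $Nn^{2\gamma}\le M(A_l)\le n(\log n)^d$ for every $l$,
\[
s(K)\lesssim\bigl\|\min\{s(K),|g+Z_K-f^*|\}\bigr\|_2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
With high probability, the inputs satisfy the first bound in \eqref{counts}, and
at least $cn$ of them lie in $[\frac14,\frac34]^d$. We condition on such inputs.
Fix $K$ and $h\in L_2(\X)$. Put $s=s(K)$ and $M_*=\min\{n,\min_lM(A_l)\}$, and
suppose that $M_*\ge n^c$. Let $\mathcal T:\R^n\to L_2(\X)$ be the linear map
$\xi\mapsto Z_K$. Since Gaussians are positive, \eqref{integrals} bounds its
Hilbert--Schmidt norm from below:
\[
\|\mathcal T\|_{\rm HS}^2\ge\sum_lc_l^2\sum_i\|G_{A_l}(\cdot-x_i)\|_2^2\ge cs^2 .
\]
By Schur's test, \eqref{integrals} and \eqref{counts}, its operator norm satisfies
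\[
\|\mathcal T\|\lesssim\sum_lc_l\Bigl(\frac{1+n/M(A_l)}{M(A_l)}\Bigr)^{1/2}
\le s\sqrt{2/M_*}.
\]
The function $\Phi(\xi)=\|\mathcal T\xi-h\|_2$ is convex and
$\|\mathcal T\|$-Lipschitz, and
$\E\,\Phi^2\ge\tau(1-\tau)\|\mathcal T\|_{\rm HS}^2$. By (T), its median is at
least $(\E\,\Phi^2)^{1/2}-C\|\mathcal T\|\ge cs$. Applying (T) again, we get
\begin{equation}\label{smallball}
\operatorname{Prob}\bigl(\|Z_K-h\|_2<cs\bigr)\le4\exp\bigl(-M_*/(\log n)^C\bigr).
\end{equation}

The parameters $(c_l,A_l)$ in (a) and (b) are bounded by $n^C$. Both $s(K)$ and,
in the supremum norm, $Z_K$ are Lipschitz functions of these parameters with
constant $n^C$. So any family of such kernels has a subfamily of size $n^C$ that
approximates $s(K)$ and $Z_K$ within $1/n$. Statement (a) follows from
\eqref{smallball} with $h=0$ and a union bound, because $s(G_A)\ge n^{-1/2}$.

For (b), we round $N$ up to a power of two or to $n$, and relax the lower bound on
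$M(A_l)$ by the factor $2$. Then $M_*\gtrsim Nn^{2\gamma}$. Let $K$ range over a
subfamily as above, and let $g$ range over the centres of the balls in Lemma
\ref{lem:cover}. By Lemma \ref{lem:counts}, there is a deterministic
$1\le\Lambda\lesssim1$ such that, with high probability,
$\|Z_K\|_\infty\le\Lambda s(K)$ for all these $K$. Apply \eqref{smallball} with
$h=\Pi_{\Lambda s}(f^*-g)$. For each $N$ there are at most $n^C\exp(Nn^\gamma)$
pairs $(K,g)$. So with high probability, all of them satisfy
\[
cs\le\|Z_K-h\|_2\le2\Lambda\bigl\|\min\{s,|g+Z_K-f^*|\}\bigr\|_2 .
\]
Passing to arbitrary $K$ and $g$ changes $s$ and the last norm by at most $C/n$.
This is negligible because $s\ge n^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:margin}
Let $\gamma>0$. With high probability, for all $N\in[1,n]$, $g\in\G(N)$ and
$\eta,\theta\in[1/n,1]$,
\[
\sum_{i=1}^n\min\bigl\{\theta,\,(\eta+|g-f^*|(x_i)-|\nu_i|)_+\bigr\}
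\le Cn\bigl(\eta^2+\varrho(g-f^*)^2\bigr)+C\theta Nn^\gamma .
\]
\end{lemma}

\begin{proof}
For fixed $g,\eta,\theta$, the summands are independent and take values in
$[0,\theta]$. The noise density is bounded, so their mean is at most
\[
C\int_\X\min\{1,(\eta+|g-f^*|)^2\}\,dx\le C\bigl(\eta^2+\varrho(g-f^*)^2\bigr).
\]
By Bernstein's inequality, the sum exceeds twice its mean plus $C\theta t$ with
probability at most $e^{-t}$. Take $t=2Nn^\gamma$ and a union bound over the
centres from Lemma \ref{lem:cover} and over dyadic values of $N,\eta,\theta$. The
general case follows by rounding these three numbers up. The error $1/n$ in $g$ is
absorbed by doubling $\eta$.
\end{proof}

Next we show that an accurate function can rarely reach the observations, even if
it has somewhat more than $n$ degrees of freedom.

\begin{lemma}\label{lem:crude}
Let $0<\beta\le\frac12$. There is $\delta_0\in(0,\beta/(6d)]$, depending only on
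$\beta$, $d$ and $\alpha$, such that with high probability the following holds.
Let $g$ be a sum of at most $m$ functions $g_l$, where $g_l$ is $A_l$-regular on
$[n^{-\delta_0},1-n^{-\delta_0}]^d$ and $M(A_l)\le n^{1+3d\delta_0}$. If
$\varrho(g-f^*)\le2n^{-\beta}$, then
\[
\#\bigl\{i:|\nu_i|\le|g-f^*|(x_i)+1/n\bigr\}\le Cn^{1-\delta_0}.
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:approx} with $B=\{1,\ldots,d\}$ and $\sigma_j=n^{-1/(2d)}$.
It gives a deterministic $A_0$-regular function $f_0$, with $M(A_0)\le n$ and
$\|f_0-f^*\|_2\le n^{-\beta_0}$, where $\beta_0=\min\{\beta,\alpha/(4d)\}$. Put
$\delta_0=\beta_0/(6d)$ and $h=g-f_0$. Then $\varrho(h)\le3n^{-\beta_0}$. We may
assume that $g$ has exactly $m$ summands.

Fix a sample for which Lemma \ref{lem:counts} holds. Let $v_0,\ldots,v_m$ be
independent, with $v_l$ uniform on $E_l=E_{A_l}(n^{-2\delta_0})$, and put
$U=[2n^{-\delta_0},1-2n^{-\delta_0}]^d$. For $x_i\in U$, property (R1) gives
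$|\Delta_{v_0}^r\cdots\Delta_{v_m}^rh(x_i)|\le Cn^{-2}$. We expand the differences
and solve for $h(x_i)$:
\[
\min\{1,h(x_i)^2\}\le Cn^{-4}+C\sum_{q\in\{0,\ldots,r\}^{m+1}\setminus\{0\}}
\min\Bigl\{1,h\Bigl(x_i+\sum_lq_lv_l\Bigr)^2\Bigr\}.
\]
All arguments on the right lie in $\X$. For a given $q$, choose $l$ with $q_l\ne0$
and condition on the vectors other than $v_l$. Then the $i$-th argument is uniform
on $x_i+z+q_lE_l$, where $z$ does not depend on $i$. By Lemma \ref{lem:counts},
the sum over $i$ of the densities of these distributions is everywhere
$\lesssim n+1/\operatorname{vol}(E_l)\le Cn^{1+5d\delta_0}$. Taking expectations
over $v_0,\ldots,v_m$ gives
\[
\sum_{x_i\in U}\min\{1,h(x_i)^2\}\lesssim n^{1+5d\delta_0-2\beta_0},
\]
so this sum is at most $n^{1-\beta_0}$. By Markov's inequality, also
$\sum_i(f_0-f^*)(x_i)^2\le n^{1-\beta_0}$ with high probability. Hence at most
$Cn^{1-\beta_0+2\delta_0}\le Cn^{1-\delta_0}$ points $x_i\in U$ satisfy
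$|g-f^*|(x_i)>n^{-\delta_0}$. Finally, with high probability at most
$Cn^{1-\delta_0}$ indices have $x_i\notin U$ or $|\nu_i|\le2n^{-\delta_0}$.
\end{proof}

We close this subsection with the upper bound. Its proof localizes by convexity,
as in \cite{vdG}.

\begin{prop}\label{prop:upper}
Let $B_1,\ldots,B_m$ be a partition of $\{1,\ldots,d\}$. Let
$0<\alpha_j'<\alpha_j$, let $\sigma_j=\sigma_j(n)\in(0,1]$ be deterministic, and
let $A_l$ be the matrix of Lemma \ref{lem:approx} for $B_l$. Suppose that
$\delta>0$ and
\[
\eta_n:=n^\delta\Bigl(\max_l\frac{M(A_l)}n+\sum_{j=1}^d\sigma_j^{2\alpha_j'}\Bigr)
\le1 .
\]
Then $k=\sum_lG_{A_l}$ satisfies $\Ex(f_{k,1/n})\le\eta_n$ with high probability.
\end{prop}

\begin{proof}
Put $\Psi(f)=\Ex(f)+\|f\|_{H_k}^2/n$ and $S=\{f\in H_k:\Psi(f)\le\eta_n\}$. By
Lemma \ref{lem:approx} and \eqref{calib}, there is a deterministic $f_0$ with
$\Psi(f_0)\le Cn^{-\delta}\eta_n$. Let $f\in S$ and $h=f-f_0$. Then
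$\|h\|_1\le C\sqrt{\eta_n}$ by \eqref{calib}. Moreover $h=\sum_lh_l$, where
$\|h_l\|_{H_{A_l}}\le2\sqrt n$ and $h_l$ depends only on the coordinates in $B_l$.
Move constants between the summands so that $h_2,\ldots,h_m$ have integral zero.
Integrating out the coordinates outside $B_l$ then shows that
$\|h_l\|_1\le2\|h\|_1$.

By (R2), there is a partition of $\X$ into $N_l\le CM(A_l)n^{\delta/2}$ congruent
boxes, not depending on $f$, such that $h_l$ is within $n^{-2}$ of a piecewise
polynomial of bounded degree. Expand this piecewise polynomial in the monomials
$\pi$ rescaled to the boxes and extended by zero. By equivalence of norms in
finite dimension, the absolute values of all its coefficients sum to at most
$CN_l\sqrt{\eta_n}$. Let $\epsilon_i$ be independent random signs. Bernstein's
inequality and a union bound give
$\E\max_\pi|\frac1n\sum_i\epsilon_i\pi(x_i)|\lesssim(nN_l)^{-1/2}+1/n$. Since
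$N_l/n\le Cn^{-\delta/2}\eta_n$, we obtain
\[
\E\sup_{f\in S}\Bigl|\frac1n\sum_{i=1}^n\epsilon_i(f-f_0)(x_i)\Bigr|
\lesssim n^{-\delta/4}\eta_n .
\]
Now use symmetrization, the contraction principle for the $1$-Lipschitz loss
\cite[Sect.~3]{BBL}, and Markov's inequality. With high probability, the empirical
mean and the expectation of $L(y,f(x))-L(y,f_0(x))$ differ by at most $\eta_n/2$
for all $f\in S$.

Suppose that $f_{k,1/n}\notin S$. Then some $f$ on the segment from $f_0$ to
$f_{k,1/n}$ has $\Psi(f)=\eta_n$. By convexity, the objective in \eqref{svm} is
not larger at $f$ than at $f_0$. Hence $\eta_n\le\Psi(f_0)+\eta_n/2$, a
contradiction.
\end{proof}

\subsection{Proofs of the main results in Section \ref{sec:main}}

The optimality condition for \eqref{svm}, see \cite[Ch.~5]{SC}, states that
\begin{equation}\label{kkt}
f_{k,\lambda}=\frac1{2n\lambda}\sum_{i=1}^n\psi_i\,k(\cdot,x_i),\qquad
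\psi_i\in[\tau-1,\tau],
\end{equation}
where $\psi_i=\tau$ if $y_i>f_{k,\lambda}(x_i)$ and $\psi_i=\tau-1$ if
$y_i<f_{k,\lambda}(x_i)$. Put $u=f_{k,\lambda}-f^*$ and $\zeta_i=\psi_i-\xi_i$.
Suppose that $\zeta_i\ne0$. If $\nu_i\ge0$, then $\zeta_i<0$ and
$u(x_i)\ge\nu_i$. If $\nu_i<0$, then $\zeta_i>0$ and $u(x_i)\le\nu_i$. Thus, for
every $i$,
\begin{equation}\label{monotone}
|\zeta_i|\le\mathbf 1_{\{|\nu_i|\le|u(x_i)|\}},\qquad
\zeta_iu(x_i)\le-|\zeta_i||\nu_i| .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
Put $\varepsilon=n^{-\beta}$, take $\delta_0$ from Lemma \ref{lem:crude}, and fix
$\gamma>0$ with $11m\gamma<\min\{\delta_0,\delta,\alpha\delta\}$. We work on the
event on which Lemmas \ref{lem:counts} to \ref{lem:crude} hold. The rest of the
argument is deterministic.

Let $\varrho(u)\le\varepsilon$, and put $c_l=w_l/(2n\lambda)\le n^{b-1}$. By
\eqref{kkt}, $f_{k,\lambda}=\sum_lf_l$ with
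$f_l=c_l\sum_i\psi_iG_{A_l}(\cdot-x_i)$. Since $\|f_l\|_{H_{A_l}}\le n^b$, the
function $f_l$ is $A_l$-regular. Lemma \ref{lem:crude} and \eqref{monotone} give
\begin{equation}\label{phi}
\varphi:=\max\Bigl\{\varepsilon,\ \frac1n\sum_{i=1}^n|\zeta_i|\Bigr\}
\le Cn^{-\delta_0}.
\end{equation}

\emph{Step 1: coarse and fine summands.} There are only $m$ numbers $M(A_l)$. So
for one of the $m+1$ values $N=n\varphi^2n^{2q\gamma}$, $q=0,\ldots,m$, none of
them lies in $(N,Nn^{2\gamma}]$. We fix this $N$ and note that
\begin{equation}\label{N}
1\le n\varphi^2\le N\le n\varphi^2n^{2m\gamma}\le n .
\end{equation}
Call $l$ \emph{coarse} if $M(A_l)\le N$, and \emph{fine} otherwise. Let
$g\in\G(N)$ be the sum of the coarse $f_l$, and let
$K=\sum_{l\text{ fine}}c_lG_{A_l}$. Then
\[
f_{k,\lambda}=g+Z+W,\qquad Z=Z_K,\qquad W=\sum_{i=1}^n\zeta_iK(\cdot-x_i).
\]
Put $s=s(K)$ and $\kappa=\sum_{l\text{ fine}}c_ln/M(A_l)$. Fine summands have
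$M(A_l)\ge n\varphi^2n^{2\gamma}$, so
\begin{equation}\label{kappa}
\kappa\le n^{-\gamma}s/\varphi .
\end{equation}
The number $Q=\sum_i\zeta_iW(x_i)$ is the squared norm of $W$ in the RKHS of $K$,
and in particular $Q\ge0$. By \eqref{integrals} and Schur's test, the integral
operator of $K$ on $L_2(\X)$ has norm at most $C\kappa/n$. Using also
\eqref{counts} and $M(A_l)\le n(\log n)^d$, we obtain
\begin{equation}\label{ZW}
\|Z\|_\infty\lesssim s,\qquad\|W\|_\infty\lesssim\kappa,\qquad
\|W\|_1\le C\kappa\varphi,\qquad\|W\|_2^2\le C\kappa Q/n .
\end{equation}

\emph{Step 2: the fine summands have small weights.} Suppose that
$s\ge\varepsilon$. Since $g+Z-f^*=u-W$, Lemma \ref{lem:noise}(b), \eqref{ZW} and
\eqref{kappa} give
\[
s^2\lesssim\bigl\|\min\{s,|u|\}\bigr\|_2^2+s\|W\|_1
\le(1+s^2)\varepsilon^2+Cn^{-\gamma}s^2 .
\]
The terms containing $s^2$ on the right can be absorbed by the left side. So in
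all cases
\begin{equation}\label{small}
s\lesssim\varepsilon,\qquad
\kappa\lesssim n^{-\gamma}\varepsilon/\varphi\le n^{-\gamma}.
\end{equation}
From $g-f^*=u-Z-W$ and \eqref{ZW} we also get
\begin{equation}\label{gerror}
n\,\varrho(g-f^*)^2\lesssim n\varepsilon^2+\kappa Q .
\end{equation}

\emph{Step 3: the dual variables are close to the signs of the noise.} Put
$\eta=\sqrt{\varepsilon\varphi}\in[\varepsilon,\varphi]$. By \eqref{monotone},
\[
\zeta_iW(x_i)=\zeta_iu(x_i)-\zeta_i(g-f^*+Z)(x_i)
\le|\zeta_i|\bigl(\|Z\|_\infty+|g-f^*|(x_i)-|\nu_i|\bigr).
\]
Since $|\zeta_i|\le1$, it follows that
\[
\eta|\zeta_i|+\zeta_iW(x_i)\le\min\Bigl\{\eta+\|W\|_\infty,\
\bigl(\eta+\|Z\|_\infty+|g-f^*|(x_i)-|\nu_i|\bigr)_+\Bigr\}.
\]
We sum over $i$ and apply Lemma \ref{lem:margin}. With \eqref{ZW}, \eqref{small}
and \eqref{gerror}, this gives
$\eta\sum_i|\zeta_i|+Q\lesssim n\eta^2+\kappa Q+(\eta+\kappa)Nn^\gamma$. The term
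$\kappa Q$ can be absorbed because of \eqref{small}. Therefore
\begin{equation}\label{energy}
\eta\sum_{i=1}^n|\zeta_i|+Q\lesssim n\eta^2+(\eta+\kappa)Nn^\gamma .
\end{equation}
Suppose that $\varphi>\varepsilon$, so that $\sum_i|\zeta_i|=n\varphi$. By
\eqref{phi}, \eqref{N} and \eqref{small},
\[
\eta Nn^\gamma\le Cn^{(2m+1)\gamma-\delta_0}\,\eta n\varphi,\qquad
\kappa Nn^\gamma\lesssim n\eta^2n^{2m\gamma}.
\]
The first of these terms is absorbed by the left side of \eqref{energy}. What
remains is $\varphi\lesssim\eta n^{2m\gamma}$, that is,
$\varphi\lesssim\varepsilon n^{4m\gamma}$. This bound is trivial if
$\varphi=\varepsilon$.

\emph{Step 4: conclusion.} By \eqref{N}, we now have
$N\lesssim n\varepsilon^2n^{10m\gamma}$. So every coarse summand satisfies the
first inequality in \eqref{structure}. Since $n\eta^2\le N$, inequality
\eqref{energy} gives $Q\lesssim Nn^\gamma$, and hence $\kappa Q\lesssim N$. By
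\eqref{gerror}, $\varrho(g-f^*)\le n^{-\beta+11m\gamma/2}$. Apply Lemma
\ref{lem:bias} to $g$, with $\beta-11m\gamma/2$ and $\delta/2$ in place of $\beta$
and $\delta$. As $11m\gamma<\alpha_j\delta$, it yields a coarse summand that
satisfies the second inequality in \eqref{structure}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Put $\beta^*=1/(2+T_m)$. Then $\beta^*<\frac12$ and $\beta^*T_m=1-2\beta^*$.

For the upper bound, apply Proposition \ref{prop:upper} to an optimal partition,
with $\sigma_j=n^{-\beta^*/\alpha_j'}$. Let $\delta'>0$ be small. If each
$1/\alpha_j'$ is close enough to $1/\alpha_j$, then
$M(A_l)\le n^{1-2\beta^*+\delta'}\le n$. Moreover
$\sigma_j^{2\alpha_j'}=n^{-2\beta^*}$. This proves the upper bound, and by
\eqref{clip} it carries over to the clipped estimator.

For the lower bounds it suffices, by \eqref{clip}, to show the following for each
$\beta\in(\beta^*,\frac12)$: with high probability, no admissible pair
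$(k,\lambda)$ has $\varrho(f_{k,\lambda}-f^*)\le n^{-\beta}$. Apply Theorem
\ref{thm:structure} with a small $\delta'$, and suppose that there is such a pair.
Assign each $j$ with $\alpha_j<\infty$ to an index $l$ satisfying
\eqref{structure}. By \eqref{Tm}, for some $l$ the set $B$ of coordinates assigned
to it has $\sum_{j\in B}1/\alpha_j\ge T_m$. Since all widths are at most one,
\eqref{hadamard} gives
\[
n^{1-2\beta+\delta'}\ge M(A_l)\ge\prod_{j\in B}\frac1{t_j(A_l)}
\ge n^{\beta T_m-d\delta'}.
\]
This is impossible if $(d+1)\delta'<\beta(2+T_m)-1$. For $m=1$, the matrices with
$M(A_1)>n(\log n)^d$ are covered by \eqref{kkt} and Lemma \ref{lem:narrow}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rbf}]
The upper bound is Proposition \ref{prop:upper} with $m=1$ and
$\sigma_j=n^{-1/(2\alpha+d)}$. For the lower bound, fix $\beta$ with
$\alpha/(2\alpha+d)<\beta<\frac12$. Then $d\beta/\alpha>1-2\beta$, so we can fix
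$\delta'>0$ with
\begin{equation}\label{gap}
d(\beta/\alpha-\delta')>1-2\beta+\delta' .
\end{equation}
Write $a=\sigma^{-2}$, $H=H_{aI}$ and $f=f_{k_\sigma,\lambda}$.

First let $\lambda\ge n^{-b}$, with $b\ge1$ fixed, and suppose that
$\varrho(f-f^*)\le n^{-\beta}$. Lemma \ref{lem:narrow} shows that
$k_\sigma\in\K_{1,n}$. Since $M(aI)=t_j(aI)^{-d}$, Theorem \ref{thm:structure},
applied to an index with $\alpha_j=\alpha$, contradicts \eqref{gap}. By
\eqref{clip}, this proves the last assertion of the theorem.

It remains to treat $\lambda<n^{-b}$ for one value of $b$ of our choice. Take
$\delta_0$ from Lemma \ref{lem:crude}; it does not depend on $b$. Put $b_0=2/p_0$
and $q_0=\lceil2/(d\delta_0)\rceil$. Call two distinct inputs \emph{neighbours} if
their distance is at most $n^{-1/d-\delta_0/2}$. Union bounds show that, with high
probability, $\max_i|y_i|\le n^{b_0}$, any two inputs are at least $n^{-3}$ apart,
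and no input has more than $q_0$ neighbours. We choose $b=4(4+b_0+3q_0)$, and work
on this event, intersected with the events of the lemmas used below.

Suppose that $\lambda<n^{-b}$, $\Ex(f)\le1$ and $\varrho(f-f^*)\le n^{-\beta}$. We
derive a contradiction, which by \eqref{clip} completes the proof. Put
$R=\max\{\|f\|_H,n^{b/2}\}$, and let $D$ be as in Lemma \ref{lem:degree}.
Comparing $f$ with $0$ in \eqref{svm} gives $\lambda\|f\|_H^2\le n^{b_0}$, and
hence $\lambda R^2\le n^{b_0}$. By \eqref{kkt},
\begin{equation}\label{test}
\Bigl|\sum_{i=1}^n\psi_ih(x_i)\Bigr|=2n\lambda|\langle f,h\rangle_H|
\le2n^{1+b_0}R^{-1/2}\le2n^{-3}\qquad\text{if }\|h\|_H\le R^{1/2}.
\end{equation}
We need the following consequence of Lemma \ref{lem:degree}(a).
\begin{enumerate}
\item[($*$)] Suppose that $D\ge n^c$. Let $z\in\X$ and $0<a'\le(D/\log n)^2$. Let
$F(x)$ be the product of $G_{(a+a')I}(x-z)$ and at most $q_0$ factors of the form
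$\sin(v^\top(x-z'))$ with $|v|=1$. Then there is $h\in H$ with
$\|h\|_H\le R^{1/2}$ and $\|h-F\|_\infty\le\exp(-c(\log n)^2)$.
\end{enumerate}
Indeed, $G_{a'I}(x-z)$ is the mean of $\cos(\omega^\top(x-z))$ for a centred
normal vector $\omega$ with covariance $2a'I$. By the product formulas for sines
and cosines, $F$ is an average of functions of the form considered in Lemma
\ref{lem:degree}(a), with frequencies of length at most $|\omega|+q_0$. The
frequencies that are too large for that lemma have probability at most
$\exp(-c(\log n)^2)$. We discard them and average the approximants of the others.

\emph{Step 1: $D\le n^{1/d+\delta_0}$.} Suppose not, and put $a'=(D/\log n)^2$.
With $v_{ii'}=(x_i-x_{i'})/|x_i-x_{i'}|$, consider the function
\[
G_{(a+a')I}(x-x_i)\prod_{x_{i'}\text{ neighbour of }x_i}
\frac{\sin(v_{ii'}^\top(x-x_{i'}))}{\sin|x_i-x_{i'}|}.
\]
It equals $1$ at $x_i$ and $0$ at the neighbours of $x_i$, and it is smaller than
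any power of $1/n$ at the other inputs. By ($*$), there are $h_i\in H$ with
$\|h_i\|_H\le(2n^3)^{q_0}R^{1/2}$ and
$|h_i(x_{i'})-\mathbf 1_{\{i=i'\}}|\le1/(2n)$ for all $i,i'$. Put
$\mu_i=\psi_i/(2n\lambda)$. From
$\langle f,h_i\rangle_H=\sum_{i'}\mu_{i'}h_i(x_{i'})$ we get
$\max_i|\mu_i|\le Cn^{3q_0}R^{3/2}$. Since $\mu_i(y_i-f(x_i))\ge0$,
\[
\|f\|_H^2=\sum_i\mu_if(x_i)\le\sum_i\mu_iy_i\le Cn^{1+b_0+3q_0}R^{3/2}<R^2,
\]
by the choice of $b$. Hence $R=n^{b/2}$, and the $\mu_i$ are bounded by a fixed
power of $n$. The equation $3D\log(1+D/a)=\log R$ now forces $a\ge cD^2/\log n$,
and so $M(aI)>n(\log n)^d$. This contradicts Lemma \ref{lem:narrow}.

\emph{Step 2: a lower bound for $D$.} By Step 1 and Lemma \ref{lem:degree}(b),
there is a polynomial $p$ of degree at most $CD$ in each variable with
$\|f-p\|_\infty\le1/n$. As $\Ex(f)\le1$, inequality \eqref{calib} gives
$\|p\|_1\le C$. We apply two classical inequalities for polynomials
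\cite[Ch.~4]{DL} in each variable. Nikolskii's inequality gives
$\|p\|_\infty\le C(1+D)^{2d}\|p\|_1\le n^3$. Bernstein's inequality bounds the
partial derivatives of order $r$ on $[\theta,1-\theta]^d$ by
$((1+D)/\theta)^r\|p\|_\infty$, times a constant depending only on $r$ and $d$. So
for $0<\theta<\frac12$, the polynomial $p$ is $A$-regular on this cube, with
$A=((1+D)/\theta)^2I$. Lemma \ref{lem:bias}, with $\theta=\theta_0$ and
$\alpha_j=\alpha$, yields
\begin{equation}\label{Dlower}
D\ge cn^{\beta/\alpha-\delta'} .
\end{equation}

\emph{Step 3: an upper bound for $D$.} Put $a'=\min\{D/\log n,n^{1/d}\}^2$,
$A'=(a+a')I$ and $M'=M(A')$. Then $\min\{D^d,n\}\lesssim M'\le n^2$, because
$a\le D^2$. By ($*$) and \eqref{test},
$\|\sum_i\psi_iG_{A'}(\cdot-x_i)\|_\infty\le n^{-2}$. So by \eqref{integrals}, the
field $Z=Z_{G_{A'}}$ satisfies $\|Z\|_1\le n^{-2}+C\sum_i|\zeta_i|/M'$. On the
other hand, Lemmas \ref{lem:noise}(a) and \ref{lem:counts} give
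\[
\|Z\|_1\ge\frac{\|Z\|_2^2}{\|Z\|_\infty}
\gtrsim\frac n{M'}\Bigl(1+\frac n{M'}\Bigr)^{-1/2}.
\]
Together, these bounds show that
\begin{equation}\label{manyflips}
\sum_{i=1}^n|\zeta_i|\gtrsim\bigl(n\min\{D^d,n\}\bigr)^{1/2}.
\end{equation}
By \eqref{monotone}, the left side is at most the number of sample points in the
set
\[
S=\bigl\{(x,y):|y-f^*(x)|\le|p(x)-f^*(x)|+1/n\bigr\}.
\]
We bound this number in two ways. First, $p$ is $A$-regular on
$[n^{-\delta_0},1-n^{-\delta_0}]^d$ with $M(A)\le Cn^{1+2d\delta_0}$, by Steps 1
and 2. So Lemma \ref{lem:crude} gives the bound $Cn^{1-\delta_0}$, and
\eqref{manyflips} implies $D^d\lesssim n^{1-2\delta_0}$. Second,
$P(S)\le Cn^{-\beta}$, and $S$ is the union of two sets $\{h\ge0\}$. Here $h$ lies
in the span of $f^*(x)$, $|y-f^*(x)|$ and the polynomials of the given degree, a
space of dimension at most $CD^d$. With high probability, (VC) holds for all
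degrees up to $n^2$ simultaneously. Hence
\[
(nD^d)^{1/2}\lesssim n^{1-\beta}+D^d .
\]
Since $D^d\lesssim n^{1-2\delta_0}$, the last term can be absorbed, and we obtain
$D^d\lesssim n^{1-2\beta}$. This contradicts \eqref{Dlower} and \eqref{gap}.
\end{proof}

\end{document}
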